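# Optimal Policy Interpolation for Smooth Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a roll-out moves when stable policies are interpolated deterministically, as in the SIMILE algorithm of Le et al. (2016). Over a horizon $T$, changing the interpolation weight by $1/T$ can move the roll-out by a constant, and existing analyses shrink the learning rate accordingly. We show that in a bounded Euclidean action space this can happen only in a few places. As the weight goes from 0 to 1, the roll-out travels a total distance $O(\sqrt T)$, in any dimension and without differentiability. The sensitive places can be located from the errors that the base policies make on the interpolated policy's states. This gives a line search that finds a globally $\delta$-optimal learning rate in $O(\sqrt T/\delta)$ roll-outs. That rate is optimal, and any method that observes only the loss needs $\Omega(T/\delta)$. For $m+1$ policies the dependence on the horizon is $T^{m/2}$, up to a logarithm, against $T^m$. In the maximum norm no such gain is possible.

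## 1 Introduction

Many imitation learning algorithms proceed by interpolation. They train a policy $\pi_1$ on the states visited by the current policy $\pi_0$, and then move a fraction $\beta$ of the way towards it (Daumé III et al., 2009; Ross & Bagnell, 2010). For continuous actions, SIMILE (Le et al., 2016) makes this update deterministic: $\pi_\beta=(1-\beta)\pi_0+\beta\pi_1$.

Choosing $\beta$ is difficult because each action feeds into the next. Le et al. assume that policies are non-expansive in the previous action and obtain a sensitivity to $\beta$ of order $T$. For $\gamma$-contractions they obtain order $1/(1-\gamma)$. Neither bound can be improved at an individual value of $\beta$.

We ask about the whole interpolation path. *How far does the roll-out travel as $\beta$ goes from 0 to 1, and how many roll-outs does it take to find the best $\beta$?* Both answers are governed by the square root of the worst-case sensitivity. Let $\tau$ be the effective horizon, which is of order $\min\{T,1/(1-\gamma)\}$. Our results are as follows.

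- The interpolation path has length $O(\sqrt\tau)$. The rate $\sqrt T$ is attained by linear policies in the plane.
- For any number of policies, an explicit change of coordinates on the weights makes the roll-out $O(\sqrt\tau)$-Lipschitz in Hellinger distance.
- We give algorithms that optimize the weights globally, using only quantities that a roll-out already computes.
- We prove matching lower bounds, up to a logarithm for three or more policies. The gain needs both those quantities and the Euclidean geometry: it disappears if only the loss is observed, or in the maximum norm.

The table gives the worst-case number of roll-outs needed for accuracy $\delta$. Here $m$ is fixed, and the diameter of the action space and the Lipschitz constant of the cost are 1.

| Norm | Observed in each roll-out | Two policies | $m+1$ policies |
|---|---|---|---|
| Euclidean | loss and base policies' actions | $\Theta(\sqrt\tau/\delta)$ | $\tilde\Theta((\sqrt\tau/\delta)^m)$ |
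| Euclidean | loss only | $\Theta(\tau/\delta)$ | $\Theta((\tau/\delta)^m)$ |
| maximum | loss and base policies' actions | $\Theta(\tau/\delta)$ | $\Theta((\tau/\delta)^m)$ |

## 2 Problem Formulation

Let $\mathcal A\subset\mathbb R^k$ be a compact convex action space of diameter at most $D$. Norms are Euclidean unless stated otherwise. An *episode* consists of an initial action $a_0\in\mathcal A$, exogenous contexts $x_1,\dots,x_T\in\mathcal X$, and a demonstration $a_1^*,\dots,a_T^*\in\mathcal A$. We write $\mathbb E$ for the average over a fixed training set of episodes.

We are given base policies $\pi_0,\dots,\pi_m:\mathcal X\times\mathcal A\to\mathcal A$. They are *stable*, meaning that for some $\gamma\in(0,1]$,
$$\|\pi_i(x,a)-\pi_i(x,a')\|\le\gamma\|a-a'\|\qquad\text{for all }i,x,a,a'.$$
The cases $\gamma=1$ and $\gamma<1$ are Stability Conditions 1 and 2 of Le et al. Policies always carry a subscript, so a bare $\pi$ denotes the number $3.14\ldots$

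Let $\Sigma$ be the simplex of weights $\theta=(\theta_0,\dots,\theta_m)$. The deterministic interpolation $\pi_\theta=\sum_i\theta_i\pi_i$ has roll-out and loss
$$a_t(\theta)=\pi_\theta(x_t,a_{t-1}(\theta)),\qquad \ell(\theta)=\mathbb E\,\frac1T\sum_{t=1}^T c_t(a_t(\theta)).$$
Each cost $c_t$ is $L$-Lipschitz, may depend on the episode, and need not be convex. The squared imitation loss $\|a-a_t^*\|^2$ is included, with $L=2D$. When $m=1$ we identify $\theta=(1-\beta,\beta)$ with $\beta$.

The goal is to find a *$\delta$-optimal* $\theta$, one with $\ell(\theta)\le\min_\Sigma\ell+\delta$. A *loss query* returns $\ell(\theta)$. A *full query* also returns the actions $\pi_i(x_t,a_{t-1}(\theta))$ for every $i$, $t$ and episode. Executing $\pi_\theta$ consists of computing and averaging these actions, so either query costs one roll-out.

### 2.1 Drift and Effective Horizon

**Definition 2.1 (Drift).** The drift between two weight vectors is the pseudometric
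$$\Delta(\theta,\theta')=\Big(\mathbb E\,\frac1T\sum_{t=1}^T\|a_t(\theta)-a_t(\theta')\|^2\Big)^{1/2}.$$
For $m=1$, the *length* of the interpolation path is the supremum of $\sum_j\Delta(\beta_{j-1},\beta_j)$ over all schedules $0=\beta_0<\dots<\beta_N=1$.

The drift bounds the 2-Wasserstein distance between the two induced state distributions. It also bounds the change in loss:
$$|\ell(\theta)-\ell(\theta')|\le L\,\Delta(\theta,\theta').\tag{1}$$

**Definition 2.2 (Effective horizon).** Let $W_t=\sum_{j=0}^{T-t}\gamma^{2j}$ and $\tau=\frac1T\sum_{t=1}^TW_t$.

Thus $\tau=(T+1)/2$ when $\gamma=1$, and always $\tau\le\min\{T,1/(1-\gamma^2)\}$.

The usual sensitivity analysis uses the triangle inequality. With $d_t=a_t(\theta)-a_t(\theta')$, it gives $\|d_t\|\le\gamma\|d_{t-1}\|+\frac D2\|\theta-\theta'\|_1$. Since $\sum_{j<t}\gamma^j\le2\sum_{j<t}\gamma^{2j}$, it follows that
$$|\ell(\theta)-\ell(\theta')|\le LD\tau\,\|\theta-\theta'\|_1.\tag{2}$$
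This holds for any norm on the actions. For fixed $m$, grid search therefore succeeds with $O((LD\tau/\delta)^m)$ loss queries.

Two examples with $\gamma=1$ will be useful. Let $\operatorname{clip}$ denote projection onto $[-\frac12,\frac12]$.

**Example 2.1 (Ramp).** Take $\mathcal A=[-1,1]$, $a_0=0$ and any $\beta^*\in[0,1]$. Set $\pi_i(a)=\operatorname{clip}(a)+(i-\beta^*)/2$ for $i=0,1$. Then $a_t(\beta^*)=0$, whereas $|a_t(\beta)|\ge\frac12\min\{1,t|\beta-\beta^*|\}$. A step of $1/T$ from $\beta^*$ causes constant drift.

**Example 2.2 (Rotation).** Let $\mathcal A\subset\mathbb C$ be the disc of radius $D/2$ about the origin, with $a_0=D/2$. Set $\pi_0(a)=a$ and $\pi_1(a)=e^{\mathrm i\alpha}a$. Then $a_t(\beta)=\frac D2(1-\beta+\beta e^{\mathrm i\alpha})^t$. A larger angle makes the roll-out turn faster as $\beta$ changes. Once $\alpha\gg T^{-1/2}$, however, averaging collapses the roll-out towards the origin for most $\beta$.

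## 3 Related Work

**Conservative Policy Updates.** Conservative policy iteration (Kakade & Langford, 2002), SEARN (Daumé III et al., 2009) and SMILe (Ross & Bagnell, 2010) mix policies at random and control the change of state distribution in total variation. Le et al. (2016, Theorems 5.5 and 5.6) analyze deterministic interpolation through the recursion behind (2). Tu et al. (2022) extend deterministic mixing to incrementally stable control systems, with a mixing rate inversely proportional to the stability gain. These analyses all charge every step the worst-case sensitivity. Xu (2026) tracks an average of the base policies' separate trajectories, which is a different object from the roll-out of the averaged policy.

**Monotone Operators.** Cheng & Boots (2018) and Cheng et al. (2020) study how the on-policy loss depends on the policy that generates the states, and the latter connect this to variational inequalities. Their basic stability condition asks strong convexity to dominate the Lipschitz constant of that dependence. In our setting this Lipschitz constant can grow with $T$. We prove a one-sided bound that does not.

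**Regularization Paths.** The closest precedent for our line search is the $O(1/\sqrt\epsilon)$ approximation of regularization paths (Giesen et al., 2012; Mairal & Yu, 2012; Ndiaye et al., 2019). Each point of such a path solves a convex program, and duality supplies the certificates. A roll-out is a composition of arbitrary stable maps, with no such program behind it.

**Our Contributions.** The new ingredient is Lemma 5.1, which extracts a monotone operator from the roll-out. To our knowledge, no bound sublinear in the effective horizon was known for either the path length or the search problem in this setting. We combine the lemma with several classical ideas:

- The change of coordinates follows Minty's (1962) parametrization of monotone operators. It halves an exponent much as Dudley's (1974) approximation of convex bodies does.
- The counting argument for bisection is that of Birman & Solomjak (1967).
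- We invert the change of coordinates by the standard cutting-plane method for monotone problems (see Nemirovski et al., 2010).

## 4 Interpolation Search Algorithm

**Cross-Errors.** From a full query we compute the error of each base policy on the states visited by $\pi_\theta$:
$$g_i(\theta)=\frac1{D^2}\,\mathbb E\sum_{t=1}^T\frac{W_t}{T\tau}\,\big\|\pi_i(x_t,a_{t-1}(\theta))-a_t^*\big\|^2\ \in[0,1].$$
For two policies, $g_1-g_0$ is a time-weighted form of the "reduction term" in the policy improvement bounds of Le et al. We use squared errors here whatever the costs $c_t$ are.

**The Clock.** For $m=1$, write $\beta=\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, and define
$$C(\varphi)=6\varphi+\sin(2\varphi)\,\big(g_1(\beta)-g_0(\beta)\big).$$
For every pair of policies, $C(0)=0$ and $C(\pi/2)=3\pi$. We will show that $C$ never decreases, and that the roll-out can move quickly only where $C$ does. The two endpoints of an interval can therefore certify that no ramp is hidden inside it.

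> **Algorithm 1: Line search for the learning rate**
>
> **Input:** policies $\pi_0,\pi_1$, accuracy $\delta$.
>
> 1. Query $\varphi=0$ and $\varphi=\pi/2$. Start with the single interval $[0,\pi/2]$.
> 2. While some current interval $[\varphi,\varphi']$ satisfies
> $$L^2D^2\tau\,(\varphi'-\varphi)\big(C(\varphi')-C(\varphi)\big)>\delta^2,$$
> query its midpoint and replace it by its two halves.
>
> **Output:** the queried $\beta=\sin^2\varphi$ of smallest loss.

Algorithm 1 can serve as the step-size rule in Line 9 of SIMILE.

**Several Policies.** For general $m$, define the *tilted weights*
$$\omega_i(\theta)=\frac{\theta_i\exp(g_i(\theta)/2)}{\sum_j\theta_j\exp(g_j(\theta)/2)}.$$
We place a Hellinger net on the tilted weights and approximately invert $\omega$ at each net point by cutting planes. We then return the best $\theta$ queried. Appendix A.6 gives the details.

## 5 Theoretical Results

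The proofs appear in Appendix A.

### 5.1 Drift under the Stability Conditions

Let $\chi(\theta,\theta')=\sum_i\frac{2(\theta_i-\theta_i')^2}{\theta_i+\theta_i'}$, with $0/0=0$.

**Lemma 5.1 (Drift inequality).** *For all $\theta,\theta'\in\Sigma$,*
$$\Delta(\theta,\theta')^2\le\tau D^2\Big[\langle\theta-\theta',\,g(\theta)-g(\theta')\rangle+\chi(\theta,\theta')\Big].$$

The horizon enters the *squared* drift only linearly. The price is the inner product, which is large on a ramp. However, it involves an increment of a bounded function, so it telescopes along the path.

**Theorem 5.2 (Clock).** *Let $m=1$. The clock $C$ is non-decreasing, and for $\varphi<\varphi'$,*
$$\Delta(\sin^2\varphi,\sin^2\varphi')^2\le\tau D^2\,(\varphi'-\varphi)\big(C(\varphi')-C(\varphi)\big).$$

**Corollary 5.3 (Square-root length).** *For any two stable policies:*

1. *The interpolation path has length at most $4D\sqrt\tau$.*
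2. *Along the fixed schedule $\beta_j=\sin^2\frac{\pi j}{2N}$, the root-mean-square drift per step is at most $4D\sqrt\tau/N$.*
3. $\displaystyle\int_0^{\pi/2}\Big(\frac{d}{d\varphi}\ell(\sin^2\varphi)\Big)^2d\varphi\le3\pi L^2D^2\tau.$

By part 3, the worst-case slope of order $LD\tau$ occurs only on a set of angles of measure $O(1/\tau)$.

The bounds of Le et al. also depend on the distance $\epsilon$ between the two policies. The next result gives the joint dependence on $\epsilon$ and $T$.

**Proposition 5.4 (Tightness).** *Let $\gamma=1$ and $\epsilon>0$. Over all instances with $\sup_{x,a}\|\pi_1(x,a)-\pi_0(x,a)\|\le\epsilon$, the supremum of the length lies between*
$$\tfrac18\min\{\epsilon T,D\sqrt T\}\qquad\text{and}\qquad4\min\{\epsilon T,D\sqrt T\}.$$
*The lower bound holds for Example 2.2.*

### 5.2 Deterministic versus Stochastic

Stochastic interpolation draws a base policy from $\theta$ independently at each step. Squared Hellinger distance is subadditive over independent draws. The mean roll-outs at $\theta$ and $\theta'$ therefore differ by at most $D\sqrt T\,\|\sqrt\theta-\sqrt{\theta'}\|$, where roots are taken entrywise.

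Lemma 5.2 of Le et al. asserts that this mean equals the deterministic roll-out, which would transfer the bound. That assertion holds for affine policies but fails for general stable ones. For a counterexample, let the two policies output $-1$ and $+1$ at the first step, and let both output $|a|$ at the second. At $\beta=\frac12$ the deterministic second action is 0, while the stochastic one is always 1.

Example 2.1 with $\beta^*=\frac12$ shows that the Hellinger bound itself also fails for deterministic interpolation. It becomes true after tilting the weights.

**Theorem 5.5 (Hellinger bound for deterministic interpolation).** *The map $\omega$ is a homeomorphism of $\Sigma$ that changes each weight by a factor of at most $\sqrt e$. For all $\theta,\theta'\in\Sigma$,*
$$\Delta(\theta,\theta')\le3D\sqrt\tau\;\big\|\sqrt{\omega(\theta)}-\sqrt{\omega(\theta')}\big\|.$$

The constant depends on neither the number of policies nor the action dimension. Since $\omega$ is a bijection, every interpolated policy is still represented in the new coordinates.

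### 5.3 Policy Improvement

Write $\Lambda=LD\sqrt\tau/\delta$.

**Theorem 5.6 (Global line search).** *Algorithm 1 makes at most $2+12\Lambda$ full queries. Its output $\beta$ is $\delta$-optimal and satisfies $\ell(\beta)\le\ell(0)$. The queried points, in increasing order, form a schedule with drift at most $\delta/L$ in every step.*

With this rule, a round of SIMILE with stable policies never increases the loss. It also comes within $\delta$ of the best improvement that any learning rate offers, even when $\gamma=1$.

**Theorem 5.7 (Global search over $m+1$ policies).** *If $\Lambda\ge1$, a $\delta$-optimal $\theta$ can be found deterministically with at most*
$$2(m+1)(1+12\Lambda)^m\,\big\lceil3m\ln(12\Lambda^2)\big\rceil$$
*full queries.*

### 5.4 Lower Bounds

**Theorem 5.8.** *For each $m\ge1$ there is $\kappa_m>0$ with the following property. Fix $T,\gamma,L,D,\delta$ with $\tau\ge4$ and $0<\delta\le\kappa_mLD$. Suppose a randomized algorithm returns a $\delta$-optimal $\theta$ with probability at least $\frac12$ on every instance with these parameters. Then in the worst case it needs:*

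- *(a) at least $\kappa_m(LD\sqrt\tau/\delta)^m$ queries, if it uses full queries;*
- *(b) at least $\kappa_m(LD\tau/\delta)^m$ queries, if it uses loss queries;*
- *(c) at least $\kappa_m(LD\tau/\delta)^m$ full queries, if stability, $D$ and $L$ are measured in the maximum norm.*

The hard instances have a single episode and a fixed affine cost. Their action dimension is $m+1$ in (b) and grows with the horizon in (a) and (c). Grid search matches (b) and (c), by (2).

**Remark (Other policy classes).** The upper bounds extend to two further settings.

- Consider the class $\Pi_\lambda$ of Le et al., where $\pi_i=(f_i+\lambda a)/(1+\lambda)$. If the maps $f_i:\mathcal X\times\mathcal A\to\mathcal A$ are non-expansive in $a$, then Lemma 5.1 holds with its factor $\tau$ reduced to $\frac{T+1}{2(1+\lambda)}$. The cross-errors are computed from the $f_i$, with the time weights for $\gamma=1$.
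- In a control-affine system, interpolating controllers interpolates their closed-loop maps. The results apply to those maps whenever they preserve a common compact convex set and are stable in a common Euclidean norm.

## 6 Conclusion

Deterministic interpolation of stable policies can have sensitivity of order $T$, but its total drift is $O(\sqrt T)$. The on-policy errors of the base policies reveal where that drift occurs, and using them reduces the horizon dependence of optimizing the weights quadratically.

Our results concern a given set of base policies and do not bound the number of outer rounds of SIMILE. Three questions remain open: whether the logarithm in Theorem 5.7 is needed, whether Theorem 5.8(a) holds in fixed dimension, and what the exponent is for other $\ell_p$ norms.

## Appendix A: Detailed Analysis and Proofs

Throughout, $h=\theta-\theta'$ and $\mu=(\theta+\theta')/2$, so that $\chi=\sum_ih_i^2/\mu_i$. Indices with $\mu_i=0$ are omitted.

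### A.1 Proof of Lemma 5.1: the drift inequality

Fix an episode and a time $t$. Put $d_t=a_t(\theta)-a_t(\theta')$ and
$$y_i=\pi_i(x_t,a_{t-1}(\theta))-a_t^*,\qquad y_i'=\pi_i(x_t,a_{t-1}(\theta'))-a_t^*.$$
Then $\|y_i\|,\|y_i'\|\le D$ and $\|y_i-y_i'\|\le\gamma\|d_{t-1}\|$. Both weight vectors sum to one, so
$$d_t=\sum_i(\theta_iy_i-\theta_i'y_i')=\sum_i\mu_i\Big[(y_i-y_i')+\frac{h_i}{\mu_i}\cdot\frac{y_i+y_i'}2\Big].$$
Apply Jensen's inequality with weights $\mu$ and expand each square. The cross term simplifies because $\langle y_i-y_i',y_i+y_i'\rangle=\|y_i\|^2-\|y_i'\|^2$. We obtain
$$\|d_t\|^2\le\gamma^2\|d_{t-1}\|^2+\sum_ih_i\big(\|y_i\|^2-\|y_i'\|^2\big)+D^2\chi.\tag{3}$$
Set $W_{T+1}=0$. Since $d_0=0$ and $W_t-\gamma^2W_{t+1}=1$,
$$\sum_{t=1}^TW_t\big(\|d_t\|^2-\gamma^2\|d_{t-1}\|^2\big)=\sum_{t=1}^T\|d_t\|^2.$$
Multiplying (3) by $W_t/T$, summing over $t$ and averaging over episodes proves the lemma. ∎

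For the remark on $\Pi_\lambda$, write $d_t=(\lambda d_{t-1}+\tilde d_t)/(1+\lambda)$, where $\tilde d_t$ is the difference between the two interpolations of the $f_i$. Bound $\|\tilde d_t\|^2$ by (3) with $\gamma=1$. Convexity then gives (3) for $d_t$, with its last two terms divided by $1+\lambda$.

### A.2 Proof of Theorem 5.2 and Corollary 5.3: the clock

Let $\beta=\sin^2\varphi$ and $\beta'=\sin^2\varphi'$, with mean $\bar\beta$. Put $s=\varphi'-\varphi\in(0,\pi/2]$ and $\sigma=\varphi+\varphi'\in(0,\pi)$. Then
$$\beta'-\beta=\sin\sigma\sin s,\qquad1-2\bar\beta=\cos\sigma\cos s.$$
Hence $4\bar\beta(1-\bar\beta)\ge\sin^2\sigma$, and
$$\chi=\frac{(\beta'-\beta)^2}{\bar\beta(1-\bar\beta)}\le4\sin^2s\le4s\sin s.$$

Let $G,G'\in[-1,1]$ be the values of $g_1-g_0$ at $\beta$ and $\beta'$. Both $\sin2\varphi$ and $\sin2\varphi'$ lie within $s$ of $\sin\sigma$. The inner product in Lemma 5.1 is therefore
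$$(\beta'-\beta)(G'-G)\le\sin s\,\big(G'\sin2\varphi'-G\sin2\varphi+2s\big).$$
Adding the two estimates gives
$$0\le\Delta(\beta,\beta')^2\le\tau D^2\sin s\,\big(C(\varphi')-C(\varphi)\big).$$
So $C$ is non-decreasing, and $\sin s\le s$ proves the theorem.

For the corollary, note that along any schedule the increments of $\varphi$ sum to $\pi/2$ and those of $C$ sum to $3\pi$.

1. By Cauchy–Schwarz, the total drift is at most $D\sqrt{3\pi^2\tau/2}<4D\sqrt\tau$.
2. With equal angle increments, the squared drifts sum to at most $3\pi^2\tau D^2/(2N)$. Divide by $N$ and take the square root.
3. The loss is Lipschitz by (2) and $C$ is monotone, so both are differentiable almost everywhere. At such points, (1) and the theorem give $(d\ell/d\varphi)^2\le L^2D^2\tau\,dC/d\varphi$. The derivative of $C$ integrates to at most $3\pi$. ∎

### A.3 Proof of Proposition 5.4: tightness of the length

**Lemma A.1.** *Let $J\ge1$ be an integer, let $0<\alpha\le J^{-1/2}$, and put $\zeta(p)=1-p+pe^{\mathrm i\alpha}$. For $p,q\in[0,1]$,*
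$$\Big(\frac1J\sum_{j=1}^J|\zeta(p)^j-\zeta(q)^j|^2\Big)^{1/2}\ge\frac14\min\{1,J\alpha|p-q|\}.$$

*Proof.* We use $\sin y\ge0.84y$ on $[0,1]$. First,
$$|\zeta(p)|^2=1-4p(1-p)\sin^2(\alpha/2)\in\big[1-\tfrac1{4J},\,1\big],$$
so $|\zeta(p)|^j|\zeta(q)|^j\ge\frac34$ for $j\le J$.

The argument of $\zeta(p)$ increases from 0 to $\alpha$, with derivative $\sin\alpha/|\zeta(p)|^2\ge0.84\alpha$. Let $x=\frac12|\arg\zeta(p)-\arg\zeta(q)|$. Then $0.42\,\alpha|p-q|\le x\le\frac12$, and
$$|\zeta(p)^j-\zeta(q)^j|^2\ge4|\zeta(p)|^j|\zeta(q)|^j\sin^2(jx)\ge3\sin^2(jx).$$

If $Jx\le1$, the mean of $\sin^2(jx)$ over $j\le J$ is at least $0.84^2J^2x^2/3\ge J^2x^2/5$. If $Jx>1$, that mean equals
$$\frac12+\frac1{4J}-\frac{\sin((2J+1)x)}{4J\sin x}\ \ge\ \frac12-\frac1{4\cdot0.84}\ \ge\ \frac15.$$
The lemma follows because $\frac35\cdot0.42^2>\frac1{16}$. ∎

In Example 2.2 take $\alpha=\min\{\epsilon/D,T^{-1/2}\}$. The two policies then differ by at most $\epsilon$. Lemma A.1 with $J=T$ gives
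$$\Delta(\beta,\beta')\ge\tfrac D8\min\{1,T\alpha|\beta-\beta'|\}.$$
A fine schedule therefore has total drift at least $DT\alpha/8$, which is the claimed lower bound.

For the upper bound, stability gives $\|a_t(\beta)-a_t(\beta')\|\le\epsilon t|\beta-\beta'|$ by induction, so the length is at most $\epsilon T$. Corollary 5.3 gives the bound $4D\sqrt T$. ∎

### A.4 Proof of Theorem 5.5: the tilted weights

The map $\omega$ is continuous and preserves supports. Since $g_i\in[0,1]$, it changes each weight by a factor of at most $\sqrt e$.

**Surjectivity.** Given $w\in\Sigma$, send $\theta$ to the probability vector proportional to $(w_i\exp(-g_i(\theta)/2))_i$. This is a continuous self-map of $\Sigma$. By Brouwer's theorem it has a fixed point, and that point satisfies $\omega(\theta)=w$.

**Injectivity.** Let $\theta,\theta'$ have the same support, and restrict all vectors to it. Put $w=\omega(\theta)$, $w'=\omega(\theta')$ and $u=\ln w-\ln w'$. The normalizing constants cancel against $\sum_ih_i=0$, so
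$$\langle h,u\rangle=\langle h,\ln\theta-\ln\theta'\rangle+\tfrac12\langle h,g(\theta)-g(\theta')\rangle.$$
The logarithmic mean of two positive numbers is at most their arithmetic mean. Hence $\langle h,\ln\theta-\ln\theta'\rangle\ge\chi$. Substituting in Lemma 5.1 gives
$$0\le\frac{\Delta(\theta,\theta')^2}{\tau D^2}\le2\langle h,u\rangle-\chi\le\sum_i\mu_iu_i^2,\tag{4}$$
where the last step uses $2h_iu_i-h_i^2/\mu_i\le\mu_iu_i^2$. If $\omega(\theta)=\omega(\theta')$, then the supports agree and $u=0$. So (4) forces $\chi=0$, that is, $\theta=\theta'$.

Thus $\omega$ is a continuous bijection of a compact set, and so a homeomorphism.

**The Lipschitz bound.** We have $\mu_i\le\sqrt e\,(w_i+w_i')/2$, so (4) gives
$$\Delta(\theta,\theta')\le e^{1/4}D\sqrt\tau\,\Big(\sum_i\frac{w_i+w_i'}2(\ln w_i-\ln w_i')^2\Big)^{1/2}.\tag{5}$$
Suppose first that $w$ and $w'$ are strictly positive. Join $\sqrt w$ to $\sqrt{w'}$ by the shorter unit-speed great-circle arc $q(s)$, $0\le s\le S$. The entries of $q(s)$ stay bounded away from zero. The weights $w_i(s)=q_i(s)^2$ satisfy
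$$\sum_iw_i(s)\Big(\frac d{ds}\ln w_i(s)\Big)^2=4\|\dot q(s)\|^2=4.$$
Partition the arc, apply (5) to consecutive points $\omega^{-1}(w(s))$, and use the triangle inequality. As the mesh tends to zero, we obtain $\Delta(\theta,\theta')\le2e^{1/4}D\sqrt\tau\,S$.

Since $S\le\pi/2$, we have $S\le\frac\pi{2\sqrt2}\|\sqrt w-\sqrt{w'}\|$. Finally, $e^{1/4}\pi/\sqrt2<3$. The bound extends to the boundary of $\Sigma$ by continuity. ∎

### A.5 Proof of Theorem 5.6: the line search

**Number of queries.** Put $M=\sqrt{3\pi^2/2}\,\Lambda<4\Lambda$. An interval at depth $j\ge0$ has length $\pi2^{-j-1}$. It is split only if its clock increment exceeds $3\pi2^j/M^2$. The increments at a given depth are non-negative and sum to at most $3\pi$. So at most $\min\{2^j,M^22^{-j}\}$ intervals are split at depth $j$.

If $M\le1$, nothing is split. Otherwise let $x\in(M/2,M]$ be a power of two. Summing separately over $2^j\le x$ and $2^j>x$ bounds the number of splits by $2x+M^2/x\le3M$. Each split costs one query, in addition to the first two.

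**Correctness.** Any angle $\psi$ lies in some final interval $[\varphi,\varphi']$. By Theorem 5.2 and the monotonicity of $C$,
$$L^2\Delta(\sin^2\varphi,\sin^2\psi)^2\le L^2D^2\tau\,(\varphi'-\varphi)\big(C(\varphi')-C(\varphi)\big)\le\delta^2.$$
Taking $\psi$ to be optimal and applying (1) shows that the output is $\delta$-optimal. Taking $\psi=\varphi'$ gives the claim about the schedule. The output is no worse than $\beta=0$, because that point is queried. ∎

### A.6 Proof of Theorem 5.7: search over several policies

We use Grünbaum's (1960) theorem: a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Lemma A.2.** *Let $w\in\Sigma$ be strictly positive, let $\theta^\circ=\omega^{-1}(w)$, and let $\eta\in(0,1)$. There is a procedure that makes at most $N=\lceil3m\ln(1/\eta)\rceil$ full queries, one of which has drift at most $D\sqrt{3\tau\eta}$ from $\theta^\circ$.*

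*Proof.* The set
$$K_0=\{\theta\in\Sigma:|\ln(\theta_i/w_i)|\le\tfrac12\text{ for all }i\}$$
is an $m$-dimensional polytope containing $\theta^\circ$. On $K_0$ define
$$V(\theta)=\ln\theta+g(\theta)/2-\ln w.$$
Its entries lie in $[-\frac12,1]$. It differs from $\ln\omega(\theta)-\ln w$ by a multiple of the all-ones vector. So (4) gives
$$\Delta(\theta,\theta^\circ)^2\le2\tau D^2\,\langle V(\theta),\theta-\theta^\circ\rangle.\tag{6}$$

For $j=1,\dots,N$, query the centroid $\theta^j$ of $K_{j-1}$. If all entries of $V(\theta^j)$ are equal, then $\theta^j=\theta^\circ$ and we stop. Otherwise set
$$K_j=\{\theta\in K_{j-1}:\langle V(\theta^j),\theta^j-\theta\rangle\ge0\}.$$
By Grünbaum's theorem,
$$\operatorname{vol}K_N\le(1-1/e)^N\operatorname{vol}K_0<\eta^m\operatorname{vol}K_0.$$
Hence some point $\theta^\circ+\eta(v-\theta^\circ)$ with $v\in K_0$ was removed, say at step $j$. This means that
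$$\langle V(\theta^j),\theta^j-\theta^\circ\rangle<\eta\,\langle V(\theta^j),v-\theta^\circ\rangle\le\tfrac32\eta.$$
Now apply (6). ∎

Take a maximal $\rho$-separated subset of the strictly positive part of the unit sphere in $\mathbb R^{m+1}$, with $\rho=1/(6\Lambda)$. Every $\sqrt w$ with $w\in\Sigma$ lies within $\rho$ of this set. The open balls of radius $\rho/2$ about its points are disjoint and lie in a spherical shell. So the number of points is at most
$$\frac{(1+\rho/2)^{m+1}-(1-\rho/2)^{m+1}}{(\rho/2)^{m+1}}\le2(m+1)(1+2/\rho)^m.$$

For each net point $q$, run Lemma A.2 with $w_i=q_i^2$ and $\eta=1/(12\Lambda^2)$. By Theorem 5.5, every $\theta\in\Sigma$ has drift at most
$$3D\sqrt\tau\,\rho+D\sqrt{3\tau\eta}=\delta/L$$
from some queried point. By (1), the best queried point is $\delta$-optimal. ∎

### A.7 Proof of Theorem 5.8: the lower bounds

By rescaling, assume $L=1$ and $D=3$. Identify $\theta$ with $(\theta_1,\dots,\theta_m)$. Put
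$$J=\big\lfloor\tfrac14\min\{T,1/(1-\gamma)\}\big\rfloor,\qquad r=9\delta.$$
Since $\tau\ge4$, we have $J\ge1$ and $J\ge\tau/8$. Also $2J\le T/2$ and $\gamma^{2J}\ge1-2J(1-\gamma)\ge\frac12$. We take $\kappa_m$ small enough that $r\le1/(8\sqrt m)$.

**A template with $2J$ steps.** Actions are pairs $(z,b)\in\mathcal A=Z\times[0,1]$, where $Z$ is a unit ball of the relevant norm. The cost is $1-b$. The template depends on a hidden weight vector $\theta^*$ and has three phases.

1. In steps $1,\dots,J$, the policies keep $b=0$ and apply non-expansive *encoder* maps to $z$. Let $z(\theta)$ be the resulting value of $z$ under $\pi_\theta$.
2. In step $J+1$, every policy outputs $\big(0,\,(r-\|z-z(\theta^*)\|)_+\big)$.
3. In the remaining steps, every policy is the identity.

Write $F_{i,s}$ for the map of policy $i$ at step $s$, and $a^\circ$ for the template's initial action. Every $F_{i,s}$ is non-expansive.

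**From the template to an instance.** Let $x_t=t$, and divide the horizon into blocks of length $2J$. At the first step of a block, policy $i$ outputs $\gamma F_{i,1}(a^\circ)$. At step $s\ge2$ of the block, it maps $a$ to
$$\gamma^sF_{i,s}\big(P_{\mathcal A}(a/\gamma^{s-1})\big).$$
Here $P_{\mathcal A}$ is Euclidean projection. When $\mathcal A$ is a box this is coordinatewise clipping, so it is non-expansive in the maximum norm too. After the last complete block, all policies output 0.

These policies map into $\mathcal A$ and are $\gamma$-Lipschitz. At step $s$ of each block, their interpolated roll-out is $\gamma^s$ times that of the template. Complete blocks cover at least $T/2$ steps, and half of those steps come after the encoder. Therefore
$$\ell(\theta)=1-\nu\,\big(r-\|z(\theta)-z(\theta^*)\|\big)_+$$
for some constant $\nu\ge\frac18$.

Say that $\theta$ *hits* $\theta^*$ if $\|z(\theta)-z(\theta^*)\|<r$. Since $\nu r>\delta$, every $\delta$-optimal $\theta$ hits $\theta^*$.

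We draw $\theta^*$ uniformly from the grid $\mathcal G=(\xi\mathbb Z\cap[0,1/m])^m$, which has at least $(m\xi)^{-m}$ points. In each part we choose the encoder and the spacing $\xi$ so that each $\theta$ hits at most one grid point.

**Encoder for (a).** Let $Z$ be the unit ball of $\mathbb C^{m\times J}$, with all entries initially $(mJ)^{-1/2}$. Put $\alpha=J^{-1/2}$. Policy 0 is the identity. At step $s$, policy $i\ge1$ multiplies the entries $(i,j)$ with $j\ge s$ by $e^{\mathrm i\alpha}$ and leaves the others unchanged.

Then $z(\theta)_{ij}=\zeta(\theta_i)^j/\sqrt{mJ}$, and Lemma A.1 gives
$$\|z(\theta)-z(\theta')\|\ge\frac1{4\sqrt m}\min\{1,\sqrt J\,\|\theta-\theta'\|_\infty\}.$$
With $\xi=8r\sqrt{m/J}$, the encodings of distinct grid points are at least $2r$ apart.

**Encoder for (b).** Let $Z$ be the unit ball of $\mathbb R^m$, with $z$ initially 0. Let $P$ be projection onto the ball of radius $\frac12$. Policy $i$ maps $z$ to $P(z)+(\mathbf e_i-\theta^*)/4$, where $\mathbf e_0=0$ and $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis.

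The interpolated map is $z\mapsto P(z)+(\theta-\theta^*)/4$. Hence $z(\theta^*)=0$ and
$$\|z(\theta)\|\ge\min\{\tfrac12,\;J\|\theta-\theta^*\|/4\}.$$
A hit therefore requires $\|\theta-\theta^*\|<4r/J$. We take $\xi=8r/J$.

**Encoder for (c).** Let $Z=[-1,1]^{m\times(J+1)}$, with columns indexed by $j=0,\dots,J$ and all entries initially 0. Policy $l$ maps $z_{ij}$ to
$$\operatorname{clip}(z_{ij})+\tfrac12\big(\mathbf 1[l=i]-j/J\big).$$
By induction, $\operatorname{clip}(z(\theta)_{ij})=\operatorname{clip}((J\theta_i-j)/2)$. For $\theta_i<\theta_i'$, consider the column $j=\lceil J\theta_i\rceil$, in which $(J\theta_i-j)/2\in(-\frac12,0]$. Since clipping is non-expansive, this column shows that
$$\|z(\theta)-z(\theta')\|_\infty\ge\tfrac12\min\{1,J\|\theta-\theta'\|_\infty\}.$$
With $\xi=4r/J$, the encodings of distinct grid points are at least $2r$ apart.

**Counting queries.** In each part, the answer to a query that misses $\theta^*$ does not depend on $\theta^*$. In (a) and (c), the encoder does not involve $\theta^*$, and all later actions in each block are 0. In (b), the answer is $\ell(\theta)=1$.

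Fix the algorithm's random bits, and give it these "miss" answers. Its $Q$ queries and its output together hit at most $Q+1$ grid points. For any other $\theta^*$, the true execution coincides with this one and fails. Averaging over the random bits, the success probability is at most $(Q+1)/|\mathcal G|$. Therefore
$$Q\ge\tfrac12(m\xi)^{-m}-1.$$
Substitute the three values of $\xi$, and use $J\ge\tau/8$ and $r=9\delta$. For sufficiently small $\kappa_m$, this gives (a), (b) and (c). ∎
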